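# When is compactness of the gap map superfluous in set-valued equilibrium problems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Miholca gives M-well-posedness of a set-valued equilibrium problem with a nonempty bounded solution set, provided that the gap map is l-type $(-K)$-convex and is compact outside the solution set. We determine when the compactness assumption can be deleted for problems whose image map is continuous, with compact, cone-convex values containing zero. The feasible set $D$ is closed, convex, finite dimensional and not a singleton, and $K$ is any nonzero closed convex pointed cone in a Banach space $Y$. If $\dim Y<\infty$, the assumption can be deleted for all such problems if and only if $\dim K\le 2$ or $D$ is strictly convex. If $\dim Y=\infty$, it can be deleted if and only if $D$ is strictly convex and every subspace meeting $K$ only at zero has a closure with the same property. For semialgebraic data and cones in finite dimensions, it can always be deleted.

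**Mathematics Subject Classification (2020):** 49J53, 49K40, 90C29.

**Keywords:** Set-valued equilibrium problems, well-posedness, gap map, minimal points, strictly convex sets.

## 1. Introduction

A continuous concave function on a closed convex subset of $\mathbb R^n$, with a nonempty bounded set of maximizers, is well-posed: every maximizing sequence approaches that set. This fact applies to a scalar equilibrium problem through its gap function. Continuity of the gap function need not be assumed, since it follows from continuity and compactness of the data.

For vector problems the gap function becomes a set-valued map $\varphi$, whose value at $x$ is the set of minimal points of $f(x,D)$. Bianchi et al. [2] used this map to define M-well-posedness, building on work in vector optimization such as Miglierina and Molho [6]. Miholca [7] extended the notion to set-valued bifunctions. The sufficient condition in [7] asks that $\varphi$ be l-type $(-K)$-convex, and that it be compact, that is, upper semicontinuous with compact values, outside the solution set.

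Unlike its scalar counterpart, this last property is not inherited from the data. The minimal points of a compact convex set in $\mathbb R^3$ need not form a closed set (Arrow et al. [1]), and a minimal point map with closed values need not be upper semicontinuous. The stability of such maps has been studied at length (see, e.g., [5], [10], [11]). The usual way to obtain upper semicontinuity, as in Tanino [11], is to assume that all weakly minimal points are minimal.

The setting of [7] has a special feature, however. The set $\varphi(x)$ is the lower frontier of $f(x,D)$, and it is also the upper frontier of the convex set $\varphi(x)-K$. This suggests the following question. *For continuous data with compact, cone-convex images, does the convexity assumption on $\varphi$ make the compactness assumption superfluous?*

We answer it for every finite dimensional closed convex set $D$ with more than one point and every nonzero closed convex pointed cone $K$ in a Banach space. By Theorem 4.3, the answer is affirmative exactly when both of the following hold:

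- the cone $K$ has a property that we call thickness, which is automatic in finite dimensional spaces;
- $\dim K\le2$ or $D$ is strictly convex.

For example, for the Pareto order and a square as feasible set, the answer is affirmative with two criteria and negative with three. We do not assume that $K$ has interior points or that weakly minimal points are minimal. To our knowledge, the question has not been considered before.

Section 2 fixes the class of problems. Section 3 introduces thick cones and proves the positive results, including automatic compactness of $\varphi$ for semialgebraic problems of this class. Section 4 constructs ill-posed problems in all the remaining cases and states the characterization.

## 2. Preliminaries

Throughout, $D$ is a nonempty closed convex subset of a finite dimensional normed space $X$, and $K\ne\{0\}$ is a closed convex pointed cone in a real Banach space $Y$. We write $K_0=K\setminus\{0\}$, $\dim K=\dim(K-K)$, and $a\le b$ if $b-a\in K$. The set $D$ is *strictly convex* if the open segment between any two distinct points of $D$ lies in the relative interior $\operatorname{ri}D$.

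The set of minimal points of $A\subseteq Y$, denoted by $E_{-K_0}(A)$ in [7], is written $\operatorname{Min}A$. It is an *antichain*: no two distinct points of it are comparable. We have $\operatorname{Min}(A+K)=\operatorname{Min}A$ and (see [3])

$$A\subseteq \operatorname{Min}A+K\quad\text{for every compact set }A.\tag{2.1}$$

Given $f:D\times D\rightrightarrows Y$, put

$$F(x)=f(x,D),\qquad \varphi(x)=\operatorname{Min}F(x),\qquad G(x)=\varphi(x)-K.$$

The set-valued equilibrium problem (SEP) has the solution set

$$S_0=\{x\in D: F(x)\cap(-K_0)=\emptyset\}.$$

A sequence $(x_n)\subseteq D$ is *maximizing* if $d(0,\varphi(x_n))\to0$. The problem is *M-well-posed* if $d(x_n,S_0)\to0$ for every maximizing sequence. These notions depend only on $F$, and every map $F$ arises from a bifunction, for instance $f(x,y)=F(x)$.

The map $\varphi$ is *l-type $(-K)$-convex* if

$$(1-\lambda)\varphi(x_0)+\lambda\varphi(x_1)\subseteq\varphi((1-\lambda)x_0+\lambda x_1)-K$$

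for all $x_0,x_1\in D$ and $\lambda\in(0,1)$. Equivalently, $G$ has a convex graph. The map $\varphi$ is *compact at $x$* if, whenever $x_n\to x$ and $z_n\in\varphi(x_n)$, a subsequence of $(z_n)$ converges to a point of $\varphi(x)$.

**Definition 2.1.** The problem (SEP) is *admissible* if:

- **(A1)** $0\in F(x)$ for all $x\in D$, and $S_0$ is nonempty and bounded;
- **(A2)** $\varphi$ is l-type $(-K)$-convex;
- **(A3)** $F$ has compact values and is continuous for the Hausdorff distance;
- **(A4)** $F(x)+K$ is convex for all $x\in D$.

Theorem 3.5 of [7] derives M-well-posedness from (A1), (A2) and compactness of $\varphi$ on $D\setminus S_0$. We have replaced the last hypothesis by the conditions (A3) and (A4) on the data. They hold, for example, if $D$ is compact and $f$ is single-valued, continuous and $K$-convex in its second variable. By [7, Proposition 3.1], condition (A1) gives

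$$x\in S_0\iff 0\in\varphi(x)\iff 0\in G(x).\tag{2.2}$$

The next lemma is standard (compare [10]).

**Lemma 2.2.** *Assume (A3). Then $F$ is compact at every point. Moreover, if $x_n\to x$ and $w\in\varphi(x)$, there exist $w_n\in\varphi(x_n)$ with $w_n\to w$.*

*Proof.* If $x_n\to x$ and $z_n\in F(x_n)$, the distance from $z_n$ to the compact set $F(x)$ tends to zero. This proves the first assertion. For the second, choose $a_n\in F(x_n)$ with $a_n\to w$ and, by (2.1), $w_n\in\varphi(x_n)$ with $w_n\le a_n$. Every subsequence of $(w_n)$ has a cluster point in $F(x)\cap(w-K)=\{w\}$. □

A closed convex cone $C$ in a Banach space $H$ will be called *almost solid in $H$* if $C-C$ is closed and of finite codimension in $H$, and $C$ has an interior point relative to $C-C$. The following is a special case of the description of compactly epi-Lipschitzian convex sets by Borwein et al. [4]. We include a proof for completeness.

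**Lemma 2.3.** *If $C+Q$ has an interior point in $H$ for some compact set $Q\subseteq H$, then $C$ is almost solid in $H$.*

*Proof.* After translating and rescaling $Q$, the unit ball $B$ of $H$ lies in $C+Q$. Choose a polytope $T\ni0$ with $Q\subseteq T+\frac12B$. By iteration, $B\subseteq C+2T+2^{-n}B$ for all $n$. Since $C+2T$ is closed, $B\subseteq C+2T$.

Hence $W=C-C$ has finite codimension. Let $p$ be a linear projection with kernel $W$. As $p(B)\subseteq2p(T)$, the map $p$ is continuous and $W$ is closed. The polytope $2(\mathrm{id}-p)(T)$ lies in $C-C$, and therefore in $C-u$ for some $u\in C$. Thus $u+(B\cap W)\subseteq C$. □

We shall also use the following elementary fact. If $L$ is a dense subspace of $H$ and $W$ is a closed subspace of finite codimension, then

$$L\cap W\text{ is dense in }W.\tag{2.3}$$

Indeed, $W$ has a finite dimensional complement inside $L$, and the corresponding continuous projection onto $W$ maps $L$ into $L\cap W$.

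## 3. M-well-posedness without the compactness assumption

For a nonempty convex set $M$, let $L(M)=\mathbb R_+(M-M)$ be the subspace parallel to it. If $M$ is an antichain, then $L(M)\cap K=\{0\}$.

**Proposition 3.1.** *For an admissible problem, every set $\varphi(x)$ is convex.*

*Proof.* Let $z$ be a convex combination of two points of $\varphi(x)$. By (A4) and (2.1), there is $a\in\varphi(x)$ with $a\le z$. By (A2), there is $b\in\varphi(x)$ with $z\le b$. Since $\varphi(x)$ is an antichain, $a=z=b$. □

We first determine the cones for which convexity of a frontier forces its closedness.

**Definition 3.2.** The cone $K$ is *thick* if $K\cap H$ is almost solid in $H$ for every closed subspace $H$ with $K\cap H\neq\{0\}$.

**Lemma 3.3.** *If $K$ is not thick, there exist a compact convex set $A$ and $k\in K_0$ such that $\operatorname{Min}A$ is convex, $0\in\operatorname{Min}A$ and $k\in\operatorname{cl}\operatorname{Min}A$.*

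*Proof.* Choose a closed subspace $H$ such that $C=K\cap H$ is nonzero and not almost solid in $H$. Fix $k\in C\setminus\{0\}$. We claim that some $v=(v_n)$ in the Banach space $c_0(H)$ of null sequences satisfies

$$\sum_n\lambda_nv_n\notin C+\mathbb Rk\quad\text{for all }\lambda\in\ell^1\setminus\{0\}.\tag{3.1}$$

For $i,m\in\mathbb N$, let $E_{i,m}$ be the set of all $v$ such that $\sum\lambda_nv_n\in C-mk$ for some $\lambda$ with $\|\lambda\|_1\le m$ and $|\lambda_i|=1$. Closed balls of $\ell^1$ are compact for coordinatewise convergence, and $(\lambda,v)\mapsto\sum\lambda_nv_n$ is continuous on the product of such a ball with $c_0(H)$. Hence $E_{i,m}$ is closed.

Fix all $v_n$ with $n\neq i$. The set $Q=\{\sum_{n\ne i}\lambda_nv_n:\|\lambda\|_1\le m\}$ is compact, and $v\in E_{i,m}$ forces $v_i$ or $-v_i$ to lie in $C-mk-Q$. This closed set has empty interior by Lemma 2.3. Thus $E_{i,m}$ is nowhere dense. By Baire's theorem some $v$ avoids all the sets $E_{i,m}$, and rescaling $\lambda$ gives (3.1).

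Now consider the compact convex set

$$A=\Big\{sk+\sum_n\lambda_nv_n:\ \lambda_n\ge0,\ \sum_n\lambda_n\le s\le1\Big\}\subseteq H.$$

By (3.1), the point with parameters $(s,\lambda)$ lies below the point with parameters $(s',\lambda')$ if and only if $\lambda=\lambda'$ and $s\le s'$. Hence $\operatorname{Min}A$ is described by the equation $s=\sum\lambda_n$. This set is convex and contains $0$ and all the points $k+v_n$. □

**Proposition 3.4.** *The following statements are equivalent:*

(i) *$K$ is thick;*

(ii) *if $L$ is a linear subspace with $L\cap K=\{0\}$, then $(\operatorname{cl}L)\cap K=\{0\}$;*

(iii) *if $A$ is compact and $\operatorname{Min}A$ is convex, then $\operatorname{Min}A$ is closed.*

*Proof.* (i)⇒(ii). Suppose that $C=K\cap\operatorname{cl}L$ is nonzero. By (i) and (2.3), $L$ meets the interior of $C$ relative to $C-C$. This interior does not contain $0$, because $C$ is pointed. Hence $L\cap K\ne\{0\}$.

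(ii)⇒(iii). Let $M=\operatorname{Min}A$ and $z\in\operatorname{cl}M$. By (2.1), there is $w\in M$ with $w\le z$. Then $z-w\in K\cap\operatorname{cl}L(M)=\{0\}$.

(iii)⇒(i). This follows from Lemma 3.3, since $0$ and $k$ cannot both be minimal. □

**Example 3.5.** (a) If $\dim Y<\infty$, then $K$ is thick.

(b) The cone $K=\{(t,y)\in\mathbb R\times c_0:\|y\|_\infty\le t\}$ is thick. Indeed, suppose that $k=(1,z)\in K\cap\operatorname{cl}L$. The closed subspace $W=\{(t,y):y_i=tz_i\text{ whenever }|z_i|=1\}$ has finite codimension, and $k$ is interior to $K\cap W$ relative to $W$. By (2.3), applied in $\operatorname{cl}L$, the subspace $L$ meets $K_0$.

(c) The positive cone of an infinite dimensional Banach lattice is not thick. Take disjoint nonzero positive vectors $u_1,u_2,\dots$. The closed span of $u_1$ and the vectors $u_{2n}-u_{2n+1}$, $n\ge1$, meets $K$ only in the ray $\mathbb R_+u_1$.

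For an admissible problem, define the closed convex sets

$$\Gamma=\operatorname{cl}(\operatorname{graph}G),\qquad\Lambda=\{x\in D:(x,0)\in\Gamma\}.$$

By (2.2), $S_0\subseteq\Lambda$. The next lemma isolates the segment argument used in [7].

**Lemma 3.6.** *An admissible problem with $\Lambda\subseteq\operatorname{cl}S_0$ is M-well-posed.*

*Proof.* Otherwise there exist $\varepsilon>0$, $x_n\in D$ and $z_n\in\varphi(x_n)$ with $z_n\to0$ and $d(x_n,S_0)\ge\varepsilon$. Fix $\bar x\in S_0$ and choose $\theta_n\in(0,1]$ such that $y_n=\bar x+\theta_n(x_n-\bar x)$ is at distance $\varepsilon$ from $S_0$. By (A2), $\theta_nz_n\in G(y_n)$. Any cluster point of the bounded sequence $(y_n)$ therefore lies in $\Lambda\setminus\operatorname{cl}S_0$, a contradiction. □

**Theorem 3.7.** *Let $K$ be thick and let (SEP) be admissible.*

(i) *If $x\in\operatorname{ri}D$ and $(x,z)\in\Gamma$, then $z\in G(x)$.*

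(ii) *The map $\varphi$ is compact at every point of $\operatorname{ri}D$.*

(iii) *If $D$ is strictly convex, or if $S_0\cap\operatorname{ri}D\neq\emptyset$, then (SEP) is M-well-posed.*

*Proof.* (i) By Propositions 3.1 and 3.4, $\varphi(x)$ is compact, so $G(x)$ is closed. We now use the usual argument for the continuity of convex maps (compare [8]). Choose a simplex $\Sigma\subseteq D$ which is a neighbourhood of $x$ in the affine hull of $D$. Choose a point of $G(a)$ for each vertex $a$ of $\Sigma$, and let $T$ be the convex hull of the chosen points. Then $G(y)$ meets $T$ for every $y\in\Sigma$.

Let $(x_n,z_n)\to(x,z)$ with $z_n\in G(x_n)$, and let $\varepsilon\in(0,1)$. For large $n$ we can write $x=(1-\varepsilon)x_n+\varepsilon y_n$ with $y_n\in\Sigma$. Hence $G(x)$ meets $(1-\varepsilon)z_n+\varepsilon T$. Letting $n\to\infty$ and then $\varepsilon\to0$ gives $z\in G(x)$.

(ii) Let $x_n\to x\in\operatorname{ri}D$ and $z_n\in\varphi(x_n)$. A subsequence of $(z_n)$ converges to some $z\in F(x)$. By (2.1) and (i), $a\le z\le b$ for some $a,b\in\varphi(x)$. Hence $z=a\in\varphi(x)$.

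(iii) By (i) and (2.2), $\Lambda\cap\operatorname{ri}D\subseteq S_0$. Choose $\bar x\in S_0$, taking it in $\operatorname{ri}D$ in the second case. For $x\in\Lambda\setminus\{\bar x\}$, the open segment between $\bar x$ and $x$ lies in $\Lambda\cap\operatorname{ri}D$. Hence $x\in\operatorname{cl}S_0$, and Lemma 3.6 applies. □

To treat flat parts of the boundary of $D$, we show that a convex frontier in the plane cannot rotate unless it first shrinks to a point.

**Lemma 3.8.** *Let $\dim Y=\dim K=2$ and let $J$ be an open interval. For $t\in J$, let $\psi(t)$ be a nondegenerate compact segment which is an antichain. If $t\mapsto\psi(t)-K$ has a convex graph, then all the segments $\psi(t)$ are parallel.*

*Proof.* We may take $K=\mathbb R^2_+$. The segment $\psi(t)$ lies on a line $z_2=\alpha(t)z_1+\beta(t)$ with $\alpha(t)<0$. Let $p(t)$ and $q(t)$ be the maxima of $z_1$ and $z_2$ on $\psi(t)$. Both functions are concave, hence continuous. On the open convex set $\{(t,s):t\in J,\ s<p(t)\}$, the function

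$$g(t,s)=\max\{z_2:(s,z_2)\in\psi(t)-K\}=\min\{q(t),\alpha(t)s+\beta(t)\}$$

is also concave, hence continuous.

Fix $t_0$, and let $s_0$ be the first coordinate of the midpoint of $\psi(t_0)$. Then $g(t_0,s_0)<q(t_0)$. Therefore, for some $\varepsilon>0$, we have $g(t,s)=\alpha(t)s+\beta(t)$ whenever $|t-t_0|<\varepsilon$ and $|s-s_0|\le\varepsilon$.

Put $\gamma(t)=g(t,s_0)$, and let $t\pm h$ lie in this range, with $h>0$. Concavity gives $g(t+h,s_0\pm\varepsilon)+g(t-h,s_0\mp\varepsilon)\le2\gamma(t)$, and so

$$\varepsilon|\alpha(t+h)-\alpha(t-h)|\le2\gamma(t)-\gamma(t+h)-\gamma(t-h)\le h\big(\gamma'_+(t-h)-\gamma'_+(t+h)\big).$$

Divide $[a,b]\subset(t_0-\varepsilon,t_0+\varepsilon)$ into intervals of length $2h$ and add these inequalities. We obtain

$$\varepsilon|\alpha(b)-\alpha(a)|\le h\big(\gamma'_+(a)-\gamma'_+(b)\big).$$

Letting $h\to0$ shows that $\alpha$ is locally constant, hence constant on $J$. □

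**Theorem 3.9.** *If $\dim Y<\infty$ and $\dim K\le2$, then every admissible problem satisfies $\Lambda=S_0$ and is M-well-posed.*

*Proof.* Let $x\in\Lambda$. Fix $x_1\in\operatorname{ri}D$ and put $x_t=(1-t)x+tx_1\in\operatorname{ri}D$ for $0<t\le1$. Write $\varphi_t=\varphi(x_t)$, $G_t=G(x_t)$ and $L_t=L(\varphi_t)$. Each $\varphi_t$ is compact and convex, and it meets $-K$ by (A1) and (2.1).

Let $V=K-K$, let $\pi:Y\to Y/V$ be the quotient map, and put $I_t=\pi(\varphi_t)=\pi(G_t)$. The map $t\mapsto I_t$ has a convex graph, and $0\in I_t$ for all $t$. For $0<t\le s\le1$ we have

$$\tfrac ts\,G_s\subseteq G_t,\qquad(1-s)I_t\subseteq I_s.\tag{3.2}$$

The first inclusion follows from $(x,0)\in\Gamma$, the convexity of $\Gamma$ and Theorem 3.7(i). For the second, write $s=\mu t+(1-\mu)$ with $\mu\in[1-s,1]$. Since $0\in I_t\cap I_1$, we get $(1-s)I_t\subseteq\mu I_t\subseteq I_s$.

*Step 1. There exist $t_j\downarrow0$ and a linear functional $\eta$ on $V$ which is positive on $K_0$ and vanishes on every $L_{t_j}\cap V$.*

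If $L_t\cap V=\{0\}$ for arbitrarily small $t$, any functional positive on $K_0$ will do. Otherwise, since $L_t\cap K=\{0\}$, we have $\dim V=2$, and $L_t\cap V$ is a line for all $t$ in some interval $(0,\delta)$ with $\delta<1$.

Choose $b\in\operatorname{ri}\varphi_\delta$. By (3.2),

$$\tfrac t\delta I_\delta\subseteq I_t\subseteq(1-\delta)^{-1}I_\delta\qquad(0<t<\delta).$$

Hence $\frac t\delta\pi(b)\in\operatorname{ri}I_t=\pi(\operatorname{ri}\varphi_t)$, where the equality is [9, Theorem 6.6]. It follows that $\psi(t)=(\varphi_t-\frac t\delta b)\cap V$ is a nondegenerate compact segment parallel to $L_t\cap V$. The map $t\mapsto\psi(t)-K=(G_t-\frac t\delta b)\cap V$ has a convex graph.

By Lemma 3.8, the line $L_t\cap V$ does not depend on $t\in(0,\delta)$. Take for $\eta$ a functional with this line as kernel. It has no zero on the convex set $K_0$, so its sign can be chosen as required.

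*Step 2. Supporting functionals.*

Extend $\eta$ to a linear functional $\xi_j$ on $Y$ which vanishes on $L_{t_j}$. Then $\xi_j$ has a constant value $r_j$ on $\varphi_{t_j}$, and $\xi_j\le r_j$ on $G_{t_j}$. Since $\varphi_{t_j}$ meets $-K$, we have $r_j\le0$. For a fixed $y\in\varphi_1\cap(-K)$, (3.2) gives $r_j\ge t_j\eta(y)$. Using (3.2) once more, we conclude that

$$r_j\to0,\qquad\xi_j\le0\ \text{ on }G_{t_i}\quad(j\ge i).\tag{3.3}$$

*Step 3. The point $x$ is a solution.*

Suppose not. By (2.1), there is $w\in\varphi(x)\cap(-K_0)$, and $\eta(w)<0$. By Lemma 2.2, choose $w_j\in\varphi_{t_j}$ with $w_j\to w$.

Fix $i$. For $j\ge i$, (3.2) provides $v_j\in\varphi_{t_i}$ with $\pi(v_j)=(1-t_i)\pi(w_j)$. Then $v_j-(1-t_i)w_j\in V$, and by (3.3),

$$\eta\big(v_j-(1-t_i)w_j\big)=\xi_j(v_j)-(1-t_i)r_j\le-r_j.$$

A subsequence of $(v_j)$ converges to some $v\in\varphi_{t_i}$. Since $\pi(w)=0$, we have $v\in V$, and thus $\eta(v)=\xi_i(v)=r_i$. Passing to the limit gives $r_i\le(1-t_i)\eta(w)$. Letting $i\to\infty$ yields $\eta(w)\ge0$, a contradiction.

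Thus $\Lambda=S_0$, and Lemma 3.6 completes the proof. □

For semialgebraic problems, no restriction on $\dim K$ or on the shape of $D$ is needed.

**Theorem 3.10.** *Let $Y=\mathbb R^m$, and let $K$ and the graph of $F$ be semialgebraic. If (SEP) is admissible, then $\varphi$ is compact on all of $D$ and (SEP) is M-well-posed.*

*Proof.* Let $(x,z)\in\Gamma$, and define $x_t,\varphi_t,G_t,L_t$ as in the preceding proof. Let $\Pi(t)$ be the orthogonal projection onto $L_t$. It depends semialgebraically on $t$. By semialgebraic choice, there are semialgebraic functions $c(t)\in Y$ and $\varepsilon(t)>0$ such that

$$c(t)+\{l\in L_t:\|l\|\le\varepsilon(t)\}\subseteq\varphi_t.$$

A semialgebraic function of one variable is $C^2$ outside a finite set (see [12] for both facts). Hence $\Pi$, $c$ and $\varepsilon$ are $C^2$ on some interval $(0,\delta)$.

Fix $t\in(0,\delta)$, and let $\xi\in L_t^\perp$ be positive on $K_0$. The function $s\mapsto\max\langle\xi,\varphi_s\rangle$ is concave by (A2). Therefore

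$$\varepsilon(t+h)\|\Pi(t+h)\xi\|\le\langle\xi,2c(t)-c(t+h)-c(t-h)\rangle=O(h^2),$$

and so $\Pi'(t)\xi=0$. Separating $L_t$ from a compact base of $K$ shows that these vectors $\xi$ form a nonempty open subset of $L_t^\perp$. Hence $\Pi'=\Pi'\Pi$ and, by transposition, $\Pi'=\Pi\Pi'$. Differentiating $\Pi^2=\Pi$ now gives $2\Pi'=\Pi'$. Thus $L_t$ equals a fixed subspace $L$ on $(0,\delta)$.

Take $y\in G_1$. By Theorem 3.7(i), there is $z_t\in\varphi_t$ with $(1-t)z+ty\le z_t$. Along some sequence $t\to0$ we have $z_t\to z'\in F(x)$, and $z\le z'$. Choose $w\in\varphi(x)$ with $w\le z'$ and, along the same sequence, $w_t\in\varphi_t$ with $w_t\to w$. Then $z'-w\in L\cap K=\{0\}$, so $z\in G(x)$.

We have shown that $\Gamma=\operatorname{graph}G$. Compactness of $\varphi$ follows as in Theorem 3.7(ii), and M-well-posedness follows from (2.2) and Lemma 3.6. □

## 4. Ill-posed problems and the characterization

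In this section, a *counterexample on $D$* means an admissible problem which has exactly one solution and is not M-well-posed, and whose map $F$ is convex-valued and Lipschitz for the Hausdorff distance.

**Theorem 4.1.** *If $K$ is not thick and $D$ has more than one point, there is a counterexample on $D$.*

*Proof.* Take $A$ and $k$ from Lemma 3.3, fix $\bar x\in D$, and put

$$\rho(x)=\|x-\bar x\|,\qquad F(x)=A-[0,\rho(x)]k.$$

This map is Lipschitz, and its values are compact convex sets containing $0$. We have $\varphi(x)=\operatorname{Min}A-\rho(x)k$, which satisfies (A2) because $\operatorname{Min}A$ and $\rho$ are convex. Since $0\in\operatorname{Min}A$ and $-\rho(x)k\in F(x)$, we have $S_0=\{\bar x\}$.

The convex set $\operatorname{cl}\operatorname{Min}A$ contains the segment from $0$ to $k$. Hence $d(0,\varphi(x))=0$ whenever $0<\rho(x)\le1$. The constant sequence at such a point is maximizing and does not approach $S_0$. □

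The next construction shows what changes when $\dim K\ge3$. The frontier is a parallelogram which collapses to a segment infinitely often. After each collapse it opens in a new plane, and in the limit it becomes a segment parallel to a ray of $K$.

**Theorem 4.2.** *If $\dim K\ge3$ and $D$ is not strictly convex, there is a counterexample on $D$.*

*Proof.* All values of $F$ will lie in the span of three linearly independent vectors of $K$. We may therefore assume that $Y=\mathbb R^3$ and $\operatorname{int}K\ne\emptyset$. For vectors $a,b$, the symbol $[a,b]$ denotes the segment joining them.

*Step 1. A family of antichains.*

Let $B$ be a compact planar base of $K$, and let $k$ be a point of $B$ farthest from some fixed point of its plane. Then $B$ lies in a disc whose boundary passes through $k$. We can therefore choose linear coordinates in which

$$k=(1,0,0),\qquad B\subseteq\{(1,a,b):b\ge2a^2\}.$$

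For $j\ge0$, put

$$d_j=(1,2^{-j},4^{-j}),\qquad\xi_j(z)=z_3-\tfrac32\,2^{-j}z_2+\tfrac12\,4^{-j}z_1.$$

Then $\xi_j(d_j)=\xi_j(d_{j+1})=0$. The quadratic $2a^2-\frac32 2^{-j}a+\frac12 4^{-j}$ has negative discriminant, so $\xi_j>0$ on $K_0$. Hence every subset of $\ker\xi_j$ is an antichain.

Let $t_j=(2/3)^j$. Define $P(0)=[-k,0]$, $P(t)=[-d_0,0]$ for $t\ge1$, and

$$P\big(\theta t_j+(1-\theta)t_{j+1}\big)=\theta[-d_j,0]+(1-\theta)[-d_{j+1},0]\qquad(0\le\theta\le1).$$

For $t\ge0$, put $P(r,t)=rP(t/r)$ if $r>0$, and $P(r,t)=\{0\}$ if $r\le0$. All these sets are compact, convex and contain $0$. They are antichains when $t>0$.

*Step 2. A convex correction.*

For $\xi\in Y^*$, put

$$a_j=\max\{0,-\xi(d_j)\},\qquad m_j=\frac{a_j-a_{j+1}}{t_j-t_{j+1}},\qquad m_{-1}=0,\qquad\kappa_j=m_{j-1}-m_j.$$

Since $\|d_j-d_{j+1}\|=O(2^{-j})$, there is a constant $M$, independent of $\xi$ and $j$, such that $a_0\le M\|\xi\|$ and $|\kappa_j|\le M(3/4)^j\|\xi\|$.

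The function $t\mapsto\max\xi(P(t))$ is continuous on $[0,\infty)$. It equals $a_0$ for $t\ge1$ and is affine with slope $m_j$ on $[t_{j+1},t_j]$. Consequently, writing $s^+=\max\{s,0\}$, we have

$$h_\xi(r,t):=\max\xi(P(r,t))=a_0r^++\sum_{j\ge0}\kappa_j(t_jr-t)^+\qquad(r\in\mathbb R,\ t\ge0).\tag{4.1}$$

These functions are uniformly Lipschitz for $\|\xi\|\le1$, so $P(r,t)$ is Lipschitz in $(r,t)$. Define

$$c(r,t)=M\Big((-r)^++\sum_{j\ge0}(3/4)^j(t-t_jr)^+\Big).$$

This function is nonnegative, convex and Lipschitz, and $c(r,0)=0$ for $r\ge0$.

Choose $u$ such that the closed ball of radius $1$ about $u$ lies in $K$. If $\xi\ge0$ on $K$, then $\xi(u)\ge\|\xi\|$. Apply the identity $s^+=s+(-s)^+$ to each term of (4.1). It shows that $h_\xi-\xi(u)c$ is a linear function minus a nonnegative combination of convex functions. Thus

$$h_\xi-\xi(u)c\ \text{ is concave on }\mathbb R\times[0,\infty)\text{ whenever }\xi\ge0\text{ on }K.\tag{4.2}$$

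*Step 3. The problem.*

Since $D$ is not strictly convex, there are distinct $\bar x,x^*\in D$ whose open segment meets the relative boundary of $D$. A supporting hyperplane at such a point gives an affine function $\tau\ge0$ on $D$ which vanishes on $[\bar x,x^*]$ and is positive on $\operatorname{ri}D$. Let $\rho$ be an affine function with $\rho(\bar x)=0$ and $\rho(x^*)=1$. Put

$$\sigma(x)=c(\rho(x),\tau(x))+d(x,[\bar x,x^*]),$$

$$\Phi(x)=P(\rho(x),\tau(x))-\sigma(x)u,\qquad F(x)=P(\rho(x),\tau(x))-[0,\sigma(x)]u.$$

The function $\sigma$ is nonnegative, convex and Lipschitz, and it vanishes exactly on $[\bar x,x^*]$. The map $F$ is Lipschitz, with compact convex values containing $0$. As $F(x)+K=\Phi(x)+K$, Step 1 gives

$$\varphi(x)=\begin{cases}\Phi(x),&\tau(x)>0,\\[2pt]\{-\rho(x)^+k-\sigma(x)u\},&\tau(x)=0.\end{cases}\tag{4.3}$$

To verify (A2), let $x=(1-\lambda)x_0+\lambda x_1$ with $x_0,x_1\in D$ and $\lambda\in(0,1)$. By (4.2), the function $\max\xi(\Phi(\cdot))$ is concave for every $\xi$ that is nonnegative on $K$. Separation from the closed convex set $\Phi(x)-K$ yields

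$$(1-\lambda)\Phi(x_0)+\lambda\Phi(x_1)\subseteq\Phi(x)-K.$$

If $\tau(x)>0$, this gives (A2), since $\varphi(x_i)\subseteq\Phi(x_i)$ and $\varphi(x)=\Phi(x)$. If $\tau(x)=0$, then $\tau(x_0)=\tau(x_1)=0$. In this case (A2) follows from (4.3) and the convexity of $\rho^+$ and $\sigma$.

If $x\notin[\bar x,x^*]$, then $-\sigma(x)u\in F(x)\cap(-K_0)$. If $x\in[\bar x,x^*]$, then $F(x)=[-\rho(x)k,0]$. Hence $S_0=\{\bar x\}$, and the problem is admissible.

Finally, let $x_n\in\operatorname{ri}D$ tend to $x^*$. By (4.3), $-\sigma(x_n)u\in\varphi(x_n)$, and $\sigma(x_n)\to0$. Thus $(x_n)$ is a maximizing sequence which does not approach $S_0$. □

We can now state the main result.

**Theorem 4.3.** *Let $D$ be a closed convex set with more than one point in a finite dimensional space, and let $K\neq\{0\}$ be a closed convex pointed cone in a Banach space. The following statements are equivalent:*

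(i) *every admissible problem on $D$ is M-well-posed;*

(ii) *every admissible problem on $D$ with a unique solution and a Lipschitz, convex-valued map $F$ is M-well-posed;*

(iii) *$K$ is thick and, in addition, $\dim K\le2$ or $D$ is strictly convex.*

*Proof.* The implication (i)⇒(ii) is trivial, and (ii)⇒(iii) follows from Theorems 4.1 and 4.2.

Assume (iii). If $D$ is strictly convex, (i) follows from Theorem 3.7(iii). If $\dim K\le2$, then Definition 3.2 with $H=Y$ shows that $\dim Y<\infty$, and (i) follows from Theorem 3.9. □

Example 3.5 makes the theorem concrete.

- On a polytope of dimension at least two, with $K=\mathbb R^m_+$, statement (i) holds exactly for $m\le2$.
- On a Euclidean ball, it holds whenever $\dim Y<\infty$, and also for the cone of Example 3.5(b).
- For the positive cone of an infinite dimensional Banach lattice, it fails on every $D$ with more than one point.

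**Remark 4.4.** If $D$ is compact and $Y=\mathbb R^m$, the counterexamples can be realized by continuous single-valued bifunctions with $f(x,x)=0$. Take a space-filling curve $\gamma:[0,\infty)\to Y$ with $\gamma(0)=0$ and $\gamma([0,\frac12\operatorname{diam}D])\supseteq F(D)$. Let $f(x,y)$ be the Euclidean projection of $\gamma(\|x-y\|)$ onto $F(x)$. Then $f(x,D)=F(x)$. We do not claim that this bifunction is $K$-convex in $y$.

The next example shows that Theorem 3.7(iii) covers problems for which the compactness assumption of [7] is false.

**Example 4.5.** Let $D=[0,1]$, and take $P$, $c$, $k$ and $u$ from the proof of Theorem 4.2. Subtract from $c(1,\cdot)$ an affine minorant which touches it at $1$. This gives a convex function $\sigma\ge0$ with $\sigma(1)=0$. Put $F(x)=P(x)-[0,\sigma(x)]u$.

As in Step 3 above, the problem is admissible, with $1\in S_0$ and $0\notin S_0$. It is M-well-posed because $D$ is strictly convex. However, $-\sigma(x)u\in\varphi(x)$ for $x>0$, whereas $\varphi(0)=\{-k-\sigma(0)u\}$. Hence $\varphi$ is not compact at $0$.

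Neither of the two conditions on the data can simply be omitted.

**Example 4.6.** (a) Let $D=[0,1]$, $K=\mathbb R^2_+$ and $F(x)=\{(-s,s):0\le s\le1\}\cup\{(0,-x)\}$. Then

$$\varphi(x)=\{(-s,s):0<s\le1\}\cup\{(0,-x)\}.$$

Conditions (A1)–(A3) hold and $S_0=\{0\}$, but every sequence is maximizing.

(b) Let $D=[0,1]^2$ and $K=\mathbb R_+$. Put $F(x)=[-x_2,0]$ if $x_2>0$, and $F(x)=[-x_1,0]$ if $x_2=0$. Conditions (A1), (A2) and (A4) hold and $S_0=\{(0,0)\}$, but the sequence $(1,1/n)$ is maximizing.

## 5. Conclusions

For continuous data with compact, cone-convex images, l-type $(-K)$-convexity of the gap map forces its values to be convex. For a thick cone they are then compact, and the gap map is compact throughout the relative interior of the finite dimensional feasible set. An admissible problem can then be ill-posed only if the relative boundary of that set contains a segment and the cone has dimension at least three. Whenever both conditions are met, ill-posed problems with Lipschitz data and a unique solution do exist, although in finite dimensions there are none with semialgebraic data and cone. For a cone that is not thick, such problems exist on every feasible set with more than one point.
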